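# NEARLY OPTIMAL LINEAR PROGRAMMING HIERARCHIES FOR SINGLE MACHINE SEQUENCING WITH RELEASE DATES

Claude

*Autonomous unpublished manuscript*

We consider linear relaxations for minimising the weighted sum of start times of n jobs on one machine, with integer processing times and release dates and horizon T. It is shown that level s of the Sherali–Adams hierarchy, applied to the time-indexed formulation of Dyer and Wolsey, has worst-case ratio between 1 + Ω(1/s) and 1 + O((log s)/s) as s grows.

The proof also gives a weight-independent linear program of size $2^{O(q\log^2q)}\,n(\log T)^7$ with ratio 1 + O(1/q). Its guarantee extends to every nondecreasing cost function common to the jobs, if time may be stretched by that ratio. For this stronger guarantee, any linear program needs size $2^{\Omega(q/\log^2q)}$ in the worst case, for infinitely many q.

## 1. Introduction

Our subject is how much a linear program must enumerate in order to give a nearly exact lower bound for the single machine problem with release dates. Dyer and Wolsey [4, Theorem 2.8] showed that a linear program with $O(n^2+n^s)$ variables solves the relaxation in which the first s jobs are enumerated and the others are sequenced by Smith's rule. They also studied two time-indexed relaxations, (D) and the stronger (E). For their objective, the weighted sum of start times, none of these bounds is within a constant factor of the optimum (Example 2.3).

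More is known for completion times, which are easier to approximate because the constant $\sum w_jp_j$ is added to both sides. Goemans et al. [7] proved that the ratio of (D) then lies between e/(e−1) and 1.6853. This is the best published guarantee we know for a weight-independent linear relaxation. Afrati et al. [1] gave an approximation scheme, by a dynamic program that depends on the weights. For lift-and-project methods on other scheduling problems, see Levey and Rothvoss [11] for a positive result and Kurpisz et al. [10] for a negative one. General costs with a slightly faster machine and equal release dates are treated by Höhn et al. [9].

In Sections 2–4 we replace the enumeration of initial sequences by an enumeration of the long jobs in a moving window of time. This gives a compact linear program whose ratio tends to 1, and shows that the standard lifting of (E) converges at rate O((log s)/s) (Theorem 4.2). In Section 5 we prove that this rate is correct up to the logarithm (Theorem 5.1). We also prove that, when all nondecreasing cost functions are to be covered, the exponent in the size of the compact program is optimal among all linear programs up to logarithmic factors (Theorem 5.2).

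Geometric rounding and the distinction between long and short jobs come from [1]. Other borrowed ideas are credited where they are used.

## 2. The problem and its approximate formulations

Job $j\in N=\{1,\dots,n\}$ has integer processing time $p_j\ge1$, integer release date $r_j\ge0$ and weight $w_j\ge0$. The problem is

$$
(R)\qquad z=\min\Big\{\sum_j w_jt_j:\ t_j\ge r_j;\ \ t_j-t_i\ge p_i\ \text{ or }\ t_i-t_j\ge p_j\ \text{ for } i\ne j\Big\}.
$$

A feasible vector t is a *schedule*. Fix an integer $T\ge\max\{2,\ \max_j r_j+\sum_jp_j\}$. A schedule is *integral* if its start times are integers and it finishes by T. Starting the jobs of any sequence as early as possible gives an integral schedule.

In the next definition, $X_{ju}$ stands for the extent to which job j has started by time u.

**Definition 2.1.** Let $\alpha\ge1$. An *α-formulation* is a polytope $Q\subseteq[0,1]^{N\times\{0,\dots,T-1\}}$, independent of w and satisfying $X_{j,T-1}=1$ for all j, with the following properties.

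(a) For every integral schedule t, some $X\in Q$ has $X_{ju}=1$ whenever $u\ge t_j$.

(b) For every $X\in Q$ and $w\ge0$, there is a random schedule t with

$$
\mathbf E\sum_{j:\,t_j\le\alpha u}w_j\ \ge\ \sum_jw_jX_{ju},\qquad\text{for } u=0,\dots,T-1.
$$

The *size* of Q is the least number of inequalities in a linear system whose solution set has Q as an affine image.

For a nondecreasing function f on the nonnegative integers, let

$$
C_f(X)=\sum_jw_j\Big[f(0)+\sum_{u=0}^{T-1}\big(f(u+1)-f(u)\big)(1-X_{ju})\Big].
$$

**Proposition 2.2.** *If Q is an α-formulation, then, with t ranging over the integral schedules,*

$$
\min_t\sum_jw_jf(\lceil t_j/\alpha\rceil)\ \le\ \min_{X\in Q}C_f(X)\ \le\ \min_t\sum_jw_jf(t_j).
$$

*In particular, for f(u) = u the value $z^Q$ of the linear program satisfies $z^Q\le z\le\alpha z^Q$.*

**Proof.** The second inequality follows from (a). For the first, take the schedule in (b). The case u = T−1 shows that all jobs of positive weight start by α(T−1) with probability one. For these jobs,

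$$
f(\lceil t_j/\alpha\rceil)=f(0)+\sum_{0\le u<T:\ t_j>\alpha u}\big(f(u+1)-f(u)\big).
$$

The expected cost is therefore at most $C_f(X)$. Shifting jobs left makes the schedule integral without increasing its cost. □

We next describe (E) and its lifting. An *operation* is a pair (j,τ) with $j\in N$ and τ an integer in $[r_j,T-p_j]$, or an idle operation (0,τ) of length 1 with $0\le\tau<T$. Let $O_j$ be the set of operations of job $j\in N$. For $0\le u<T$, let $K_u$ be the set of operations in process during [u,u+1). For s ≥ 1, introduce a variable $x_A$ for each set A of at most s operations, and write $x_a$ for $x_{\{a\}}$:

$$
(E_s)\qquad
\begin{aligned}
&z_s^E=\min\sum_{j\in N}\sum_\tau w_j\tau\,x_{(j,\tau)},\\
&\sum_{a\in C}x_{A\cup\{a\}}=x_A,\quad\text{for }|A|<s\text{ and }C\text{ any of the sets }O_j,\ K_u,\\
&x_\emptyset=1,\qquad x\ge0 .
\end{aligned}
$$

Thus $(E_1)$ is (E), with its slack variables written as idle operations. The program $(E_s)$ results from s−1 rounds of the procedure of Sherali and Adams [13]. Products with factors $1-x_a$ need not be listed, since each such factor is a sum of other variables. We associate with $(E_s)$ the polytope of vectors $X_{ju}=\sum_{\tau\le u}x_{(j,\tau)}$.

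**Example 2.3.** (i) Take s+1 jobs of unit length and weight, one released at time ρ and the others at 0. The level s bound of [4] is at most s(s+1)/2, whereas z ≥ ρ.

(ii) Take two jobs with $(p,r,w)$ equal to $(\rho^2,0,\rho)$ and $(1,\rho,1)$, and let $T=\rho^2+2\rho$. Then $z\ge\rho^2$. In (E), set $x_{(1,0)}=1-1/\rho$, $x_{(1,2\rho)}=1/\rho$, and $x_{(2,\tau)}=1/\rho$ for $\rho\le\tau<2\rho$. This gives $z_1^E\le4\rho$.

## 3. A hierarchy of relaxations based on windows

Fix an integer q ≥ 3, and put ε = 1/q and $h=\lceil(4q+2)\ln q\rceil$.

**Notation.** (i) The *grid points* are $g_0=0$ and $g_{k+1}=g_k+\max\{1,\lfloor\varepsilon g_k\rfloor\}$. We set $g_k=0$ for k < 0, and let m be the least index with $g_m\ge2T$.

The integers up to 2q are grid points, and $g_{k+1}\le(1+\varepsilon)g_k$ when $g_k\ge q$. Hence rounding an integer up or down to the grid changes it by a factor of at most 1+ε. Also $g_{k+1}\ge(1+\varepsilon/2)g_k$, so that

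$$
m=O(q\log T),\qquad \sum_{i\le k}g_i\le(2q+1)g_k,\qquad g_{k-h}\le\varepsilon^2g_k. \tag{1}
$$

(ii) The *class* $\bar p_j$ of job j is the greatest grid point not exceeding $p_j$. A fraction φ of job j has *volume* $\varphi\bar p_j$.

(iii) Dividing every interval $[g_{k-1},g_k]$ into q equal parts gives the *fine points*. For an integer u ≥ 0, let ⟨u⟩ be the least fine point that is at least u. If $g_{k-1}<u\le g_k$, then $\langle u\rangle\le g_k$ and $\langle u\rangle-u\le\varepsilon^2g_k$.

(iv) A *block* consists of a grid point p ≥ 1, called its class, and an interval $[\langle\tau\rangle,\langle\tau+p\rangle)$. Here τ is an integer with $0\le\tau<qp$ and $\tau+p\le T$. The value of τ is not part of the block.

The interval of a block contains the same grid points as [τ,τ+p). One of these is the least grid point $g_l\ge\tau$, because $g_l-\tau\le\varepsilon\tau<p$. We call l the *stage* of the block. The length of the block is at least $p-\varepsilon^2g_l$. Since every block contains a grid point, a block that meets $[g_{k-1},g_k)$ contains $g_{k-1}$ or $g_k$.

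(v) A *frame* B is a set of pairwise disjoint blocks. Stage k is *closed* in B if k ≥ 1 and one block contains both $g_{k-1}$ and $g_k$. Otherwise it is *open*. Each stage $k=0,\dots,m$ has a *cell* of capacity $c_k$. We put $c_k=0$ if k = 0 or k is closed. Otherwise $c_k$ is $2\varepsilon^2g_k$ plus the length of the part of $[g_{k-1},g_k)$ not covered by blocks.

**Definition 3.1.** Job j *fits* a block of class p and stage l if $\bar p_j=p$ and $r_j\le g_l$. It *fits* cell k if $q\bar p_j<g_k$ and $r_j\le g_k$. A *filling* of B assigns fractions of jobs to blocks and cells that they fit. It uses a total fraction of at most 1 of each job, puts a total fraction of at most 1 in each block, and puts volume at most $c_k$ in cell k. We let $V_k(B)$ be the largest weight that a filling can place in stages $0,\dots,k$.

Number the jobs so that $w_1/\bar p_1\ge\dots\ge w_n/\bar p_n$. The *greedy filling* first visits the blocks in order of stage, and gives each the first unused job that fits it, if there is one. It then visits the cells in order. Each cell takes what remains of the jobs that fit it, in order of index, until it is full or no such job remains. The second phase is the rule that solves (D), see [4, 7].

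**Lemma 3.2.** *The greedy filling attains $V_k(B)$ for all k simultaneously.*

**Proof.** The weight placed is a fixed nonnegative combination of the volumes placed from the sets $S=\{1,\dots,i\}$. It suffices to show that the greedy filling maximises the volume of each such S in stages at most k.

First consider the blocks of one class with stage at most k. If they all receive jobs of S, no filling puts more of S in them. Otherwise let β be the last one that does not. Every job of S that fits β has been put in an earlier block, and a job that fits an earlier block of this class also fits β. The later blocks all hold jobs of S. So again no filling puts more of S in these blocks.

Let $S_l$ be the set of jobs of S that fit cell l, so that $S_0=\emptyset$. Take the largest l ≤ k such that $S_l$ is completely placed once cell l has been visited. Cells $l+1,\dots,k$ are then full and contain only jobs of S.

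Call a class p small if $qp<g_l$. Blocks of small classes have stage at most l, so any job of S that fits one lies in $S_l$. In any filling, the volume of S in stages at most k consists of three parts:

- the volume in cells $0,\dots,l$ and in blocks of small classes, which is at most $\sum_{j\in S_l}\bar p_j$;
- the volume in cells $l+1,\dots,k$, which is at most $c_{l+1}+\dots+c_k$;
- the volume in blocks of the other classes.

The greedy filling attains the first two bounds and maximises the third part. □

The next proof rounds one binary digit at a time, following Lovász, Spencer and Vesztergombi [12]. A non-crossing structure is used for a similar purpose by Traub et al. [14].

**Lemma 3.3.** *For every frame B there is a random schedule in which, for each k ≤ m, the expected weight started by time $(1+\varepsilon)(1+10\varepsilon)g_k$ is at least $V_k(B)$.*

**Proof.** Take the greedy filling, and put everything left over in an extra cell m+1. For a job j not in a block, let $\varphi_{jk}$ be its fraction in cell k, so that $\sum_k\varphi_{jk}=1$. The greedy rule gives

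$$
\varphi_{ja}>0,\ \ \varphi_{jb}>0,\ \ a\le k<b,\ \ j'>j\quad\Longrightarrow\quad\varphi_{j'k}=0. \tag{2}
$$

We round φ to a random 0-1 assignment with expectation φ, changing the total volume in cells $0,\dots,k$ by at most $\varepsilon g_k$ for every k ≤ m.

Suppose first that all entries are multiples of $2^{-i}$, with i ≥ 1. For each job j, the number of cells in which $2^i\varphi_{jk}$ is odd is even. Pair the first such cell with the second, the third with the fourth, and so on. With a pair a < b associate the interval $I=\{a,\dots,b-1\}$ and the number $p_I=\bar p_j$. As j fits cell a, we have $p_I\le\varepsilon g_k$ for all $k\in I$. By (2), any two of these intervals are disjoint or strictly nested.

Treat the intervals in order of decreasing length. Give I a sign $\chi_I=\pm1$ opposite to that of $\sum_{I'\supsetneq I}\chi_{I'}p_{I'}$, either sign being allowed if the sum is zero. By induction,

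$$
\Big|\sum_{I\ni k}\chi_Ip_I\Big|\le\varepsilon g_k,\qquad\text{for all }k\le m.
$$

Choose a single uniformly random sign η. For each pair, add $2^{-i}\eta\chi_I$ to $\varphi_{ja}$ and subtract it from $\varphi_{jb}$. This preserves expectations, row sums, nonnegativity and zero entries, and hence (2). All entries become multiples of $2^{-(i-1)}$, and the volume in cells $0,\dots,k$ changes by at most $2^{-i}\varepsilon g_k$. Repeating the step gives the required assignment.

A general φ is a limit of dyadic matrices with the same row sums and support. There are finitely many assignments, so a subsequence of the resulting distributions converges, and its limit has the required properties.

Now sequence the jobs stage by stage, with the jobs of cell k before the job in the block of stage k. Start each as early as possible, using the processing times $\bar p$. We claim that a job j in stage k ≤ m starts by $(1+10\varepsilon)g_k$.

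Its start time equals the release date of some job i, at or before j in the sequence, plus the volume of the jobs from i up to but excluding j. Let i be in stage l, so that $r_i\le g_l$. Stage k contains a job and is therefore open. Hence all blocks of earlier stages end by $g_k$.

If $g_k\le q$, cells $0,\dots,k$ are empty, and a block of class p and stage l′ < k contains $[g_{l'},g_{l'}+p)$. The volume in question is then at most $g_k-g_l$, and the claim holds.

If $g_k>q$, then $g_l-g_{l-1}\le\varepsilon g_k$. The uncovered parts counted in $c_l,\dots,c_k$ and the blocks of stages $l,\dots,k-1$ are disjoint subsets of $[g_{l-1},g_k)$. Rounding adds at most $2\varepsilon g_k$ to the volume in cells $l,\dots,k$. By (1) and q ≥ 3, job j starts no later than

$$
g_l+(g_k-g_{l-1})+3\varepsilon^2(2q+1)g_k+2\varepsilon g_k\ \le\ (1+10\varepsilon)g_k .
$$

Multiplying all start times by 1+ε gives a schedule for the true processing times. The result follows from Lemma 3.2. □

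There are too many frames to enumerate, so we enumerate only short pieces of them.

A *k-window* is a frame each of whose blocks contains one of $g_{k-h},\dots,g_k$. Let $\Omega_k$ be the set of k-windows, for $0\le k\le m$. Windows with different indices k are regarded as distinct. For a frame B, let $B|_k\in\Omega_k$ consist of the blocks of B that contain one of these points. Let $\partial_kB$ consist of those that contain one of $g_{k-h+1},\dots,g_k$.

For $\omega\in\Omega_k$, consider the fillings that use only the blocks of ω and the cells i with $\max\{0,k-h\}<i\le k$. Let $F(\omega)\subseteq[0,1]^N$ be the polytope of vectors recording the fraction of each job placed by such a filling. These cells have the same capacities in every frame B with $B|_k=\omega$.

Let $\Omega_k^*$ consist of the k-windows in which stage k is open, together with the l-windows, l < k, that have a block of stage l containing $g_k$. For every frame B, exactly one of the windows $B|_l$ belongs to $\Omega_k^*$.

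Finally, let k(u) be the least k ≥ 0 with $g_k\ge u+\lfloor\varepsilon u\rfloor$, so that $g_{k(u)}\le(1+\varepsilon)^2u$. The relaxation $(W_q)$ is

$$
\sum_{\omega\in\Omega_k}y_\omega=1\quad\text{for all }k,\qquad y\ge0, \tag{3a}
$$

$$
\sum_{\omega\in\Omega_k:\ \partial_k\omega=B}y_\omega=\sum_{\omega\in\Omega_{k+1}:\ \partial_k\omega=B}y_\omega\quad\text{for all }k<m\text{ and all }B, \tag{3b}
$$

$$
v_\omega\in y_\omega F(\omega)\quad\text{for all }\omega, \tag{3c}
$$

$$
X_{j,T-1}=1\quad\text{for }j\in N,\qquad\text{where } X_{ju}:=\sum_{\omega\in\Omega^*_{k(u)}}v_{j\omega}. \tag{3d}
$$

Condition (3c) is linear: it consists of the constraints of a filling, with right-hand sides multiplied by $y_\omega$. The vector X is a linear image of v and needs no variables of its own.

**Proposition 3.4.** *The system $(W_q)$ has $2^{O(q\log^2q)}\,n(\log T)^7$ variables and nontrivial constraints. For every solution of (3a)–(3c), the vector X has entries in [0,1] and satisfies Definition 2.1(b) with $\alpha=(1+\varepsilon)^{13}$.*

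**Proof.** There are at most $m(mq+1)^2$ blocks in all. A k-window has at most two blocks containing $g_{k-h}$ or $g_k$, and fewer than h others. Each of the others has both ends among the at most hq fine points in $(g_{k-h},g_k]$. Its class satisfies $g_{k-2h}\le\varepsilon g_{k-h}<p\le g_k$, which leaves at most 2h values. Hence

$$
|\Omega_k|\le\big(1+m(mq+1)^2\big)^2\,(1+2h^3q^2)^h .
$$

Each window needs O(nh) variables and constraints. The size bound follows from (1).

By (3a) and (3b), we can draw $\omega_0,\dots,\omega_m$ successively so that $\omega_k$ has distribution y on $\Omega_k$ and $\partial_k\omega_k=\partial_k\omega_{k+1}$. This is the usual gluing of local distributions along a path, as in [2]. Let B be the union of these windows.

A block containing precisely the grid points $g_l,\dots,g_{l'}$ can belong to $\omega_k$ only for $l\le k\le l'+h$. As consecutive windows agree on their overlap, it belongs to all of these windows or to none. Two blocks of B that meet at a point of $[g_{i-1},g_i)$ therefore both belong to $\omega_i$, and so are equal. Thus B is a frame and $B|_k=\omega_k$ for all k.

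Fix u and put k = k(u). Exactly one of the windows drawn, say ω, lies in $\Omega_k^*$. Hence y sums to 1 over $\Omega_k^*$, and $X_{ju}\le1$. The vector $v_\omega/y_\omega$ comes from a filling of B in stages at most k. It follows that

$$
\mathbf E\,V_k(B)\ \ge\sum_{\omega\in\Omega_k^*}\sum_jw_jv_{j\omega}=\sum_jw_jX_{ju}.
$$

Apply Lemma 3.3 to B, and use $(1+\varepsilon)^3(1+10\varepsilon)\le(1+\varepsilon)^{13}$. □

## 4. A comparison with the lifted time-indexed formulation

We now show that $(E_{h+2})$ is at least as strong as $(W_q)$. This proves both the validity of $(W_q)$ and the convergence of $(E_s)$.

**Proposition 4.1.** *Let s ≥ h+2 and let x be feasible in $(E_s)$. Then $(W_q)$ has a solution with $X_{ju}\ge\sum_{\tau\le u}x_{(j,\tau)}$ for all j and u.*

**Proof.** Let $U_k=\{g_{k-h},\dots,g_k\}\cap[0,T)$. Consider maps σ that choose an operation $\sigma(g)\in K_g$ for each $g\in U_k$, and give σ the probability $x_{\sigma(U_k)}$. The equations of $(E_s)$ allow us to sum out one point g at a time. They show that these are probability distributions, and that they agree on common points for different k.

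If σ has positive probability, then

$$
x^\sigma_b=x_{\sigma(U_k)\cup\{b\}}\big/x_{\sigma(U_k)}
$$

is feasible in $(E_1)$ and equals 1 on $\sigma(U_k)$. Thus no other operation in the support of $x^\sigma$ overlaps an operation of $\sigma(U_k)$. Summing out also gives

$$
\sum_\sigma\Pr[\sigma]\,x_b^\sigma=x_b,\qquad\sum_{\sigma:\ \sigma(g)=a}\Pr[\sigma]\,x_b^\sigma=x_{\{a,b\}}\quad(g\in U_k,\ a\in K_g). \tag{4}
$$

For a = (j,τ) with $j\in N$, put $J(a)=[\tau,\tau+\bar p_j)$. Call a *long* if $\tau<q\bar p_j$, and *short* otherwise. A long operation defines a block of class $\bar p_j$ with interval $[\langle\tau\rangle,\langle\tau+\bar p_j\rangle)$.

Let ω(σ) consist of the blocks of the long operations σ(g) with $g\in J(\sigma(g))$. These blocks are disjoint because ⟨·⟩ is monotone. The block containing $g\in U_k$, if there is one, is determined by σ(g) alone. Hence $y_\omega=\Pr[\omega(\sigma)=\omega]$ satisfies (3a) and (3b).

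Let $\Gamma_k$ consist of the long operations starting by $g_k$ and the short operations b with $J(b)\subseteq[0,g_k)$. For $\omega\in\Omega_k$, set $v_\omega=0$ if stage k is closed. Otherwise set

$$
v_{j\omega}=\sum_{\sigma:\ \omega(\sigma)=\omega}\Pr[\sigma]\sum_{b\in O_j\cap\Gamma_k}x_b^\sigma .
$$

To verify (3c), it suffices to turn each inner sum into a filling of ω(σ). Let $b=(j,\tau)\in\Gamma_k$ have $x_b^\sigma>0$. We place the fraction $x_b^\sigma$ of job j as follows.

(i) If b is long and J(b) contains some $g\in U_k$, then b = σ(g). Put the job in its block.

(ii) If b is long and J(b) misses $U_k$, then $J(b)\subseteq[0,g_{k-h})$, since J(b) contains a grid point not exceeding $g_k$. By (1), $q\bar p_j\le\varepsilon g_k<g_k$. Put the fraction in cell k.

(iii) If b is short, divide the fraction in proportion to the parts of J(b). The part in $[g_{i-1},g_i)$, for i > k−h, goes to cell i. The part in $[0,g_{k-h})$ goes to cell k. The job fits these cells because $r_j\le\tau$ and $q\bar p_j\le\tau$.

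The volume that cell i receives from $[g_{i-1},g_i)$ is at most the length of that interval not covered by the intervals J(b) of case (i). This length is zero if stage i is closed. Otherwise it exceeds the length not covered by blocks by at most $\varepsilon^2g_i$, since at most one of those intervals ends in $(g_{i-1},g_i]$. Cell k receives a further volume of at most $g_{k-h}\le\varepsilon^2g_k$. All capacities are therefore respected.

Finally let b = (j,τ) with τ ≤ u, and put k = k(u). Then $b\in\Gamma_k$. Let $\mathcal L$ be the set of long operations whose block contains $g_k$ and has stage less than k. By (4), the contribution of b to $X_{ju}$ through the k-windows in $\Omega_k^*$ is

$$
x_b-\sum_{a\in\mathcal L}x_{\{a,b\}}.
$$

Suppose that $a\in\mathcal L$ has stage l and $x_{\{a,b\}}>0$. Then b equals a or does not overlap it. As $\tau\le g_k$, in the latter case b finishes by the start of a. In both cases $b\in\Gamma_l$. By (4), the maps σ on $U_l$ with $\sigma(g_l)=a$ contribute a further $x_{\{a,b\}}$ to $X_{ju}$.

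The total contribution of b is thus $x_b$, which proves the inequality. Together with $X_{j,T-1}\le1$, it also gives (3d). □

**Theorem 4.2.** *Let q ≥ 3 be an integer and let $\alpha=(1+1/q)^{13}$.*

(i) *$(W_q)$ is an α-formulation of size $2^{O(q\log^2q)}\,n(\log T)^7$.*

(ii) *$(E_s)$ is an α-formulation whenever $s\ge\lceil(4q+2)\ln q\rceil+2$.*

*In particular, for s ≥ 18 every instance of (R) satisfies*

$$
z_s^E\ \le\ z\ \le\ \Big(1+O\Big(\frac{\log s}{s}\Big)\Big)\,z_s^E ,
$$

*with an absolute implied constant.*

**Proof.** An integral schedule gives a solution of $(E_s)$ by setting $x_A=1$ if all operations of A occur in it, and $x_A=0$ otherwise. This proves (a) for $(E_s)$, and by Proposition 4.1 also for $(W_q)$. Proposition 3.4 proves (b) for $(W_q)$, and by Proposition 4.1 also for $(E_s)$.

For the last assertion take the largest q allowed in (ii), which is of order s/log s, and apply Proposition 2.2. □

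## 5. Limits on the strength of the lower bounds

We first show that the rate in Theorem 4.2 cannot be improved by more than a logarithmic factor. The proof sets linear growth against quadratic growth, as in the argument described in [8, Section 6.1].

**Theorem 5.1.** *For every s ≥ 1 there is an instance of (R) with 70s−1 jobs for which z > 0 and*

$$
z\ \ge\ \Big(1+\frac1{4200\,s}\Big)z_s^E .
$$

**Proof.** Put L = 14s, M = 2L−1, ρ = 6M and ℓ = 60ρ. There are 3L−1 small jobs of length 2 and 2L−1 small jobs of length 3. They have $r_j=0$ and $w_j=p_j$, and their total length is ρ+1. One large job has length ℓ, release date ρ and weight 2ℓ. Let

$$
Z=2\ell\rho+\sum_{i<j\ \text{small}}p_ip_j .
$$

The sum is the cost of processing the small jobs consecutively from time 0, in any order. In an integral schedule, either the large job starts at ρ+1 or later, or some small job follows it. In both cases $z\ge Z+2\ell=Z+120\rho$.

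For $d\in\{1,2,8\}$ define a random schedule as follows. The large job starts at ρ. The interval [0,ρ) is divided into M segments of length 6. Of these, L−d have the pattern (2,2,2), L−d have the pattern (3,3), and 2d−1 have the pattern (2,3,idle). The large job is followed by M segments of length 2, of which d hold a job of length 2 and the others are idle. Arrange the patterns uniformly at random in each of the two parts, and assign the jobs uniformly at random to the places of their length.

Let $\pi_d(A)$ be the probability that all operations in A occur, and put

$$
x_A=\frac{97\pi_1(A)-14\pi_2(A)+\pi_8(A)}{84}.
$$

Each $\pi_d$ satisfies the equations of $(E_s)$, so x does too. We check that $x_A\ge0$ for |A| ≤ s.

The event that A occurs is a disjoint union of events each of which specifies the complete contents of at most s segments. Suppose such an event specifies a, b and c segments of the three patterns, together with e occupied and e′ idle segments of length 2. Write $(\cdot)_i$ for the falling factorial. Up to a positive factor independent of d, the probability of the event is φ(d)ψ(d), where

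$$
\varphi(d)=(L-d)_a\,(L-d)_b\,(M-d)_{e'},\qquad\psi(d)=(2d-1)_c\,(d)_e .
$$

Clearly φ(1) ≥ φ(2). The product φ(2) has at most s factors, each at least 12s, and each decreases by 6 in φ(8). Hence $\varphi(8)\ge(1-\frac1{2s})^s\varphi(2)\ge\varphi(2)/2$.

If c ≤ 1 and e ≤ 1, then ψ(1) = 1 and ψ(2) ≤ 6, so $97\varphi(1)\psi(1)\ge14\varphi(2)\psi(2)$. Otherwise ψ(8) ≥ 28ψ(2), so $\varphi(8)\psi(8)\ge14\varphi(2)\psi(2)$. Thus x is feasible.

A schedule with parameter d costs $Z+2d\ell+\theta$, where θ ≥ 0 accounts for the idle time preceding the small jobs. The jobs before the large job have total weight at most ρ, and each is preceded by fewer than 2d idle periods. The jobs after it have total weight 2d, and each is preceded by at most $2d-1+2M\le\rho$ idle periods. So θ ≤ 4dρ, and

$$
z_s^E\le Z+2\ell\,\frac{97-28+8}{84}+4\rho\,\frac{97+8}{84}=Z+115\rho .
$$

Since $Z+115\rho\le125\rho^2$ and ρ < 168s, the claim follows. □

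In this instance $\sum w_jp_j=O(\rho^2)$. The ratio is therefore 1 + Ω(1/s) for completion times as well.

We turn to arbitrary linear programs, and use two published results.

(A) For some constant Δ ≥ 2 and infinitely many ν, there is a graph with ν nodes and maximum degree at most Δ such that every extended formulation of its stable set polytope has $2^{\Omega(\nu/\log\nu)}$ inequalities [8, Theorem 1 and the remark after it].

(B) Every graph with ν nodes has a subdivision, with O(log ν) new nodes per edge, whose nodes can be ordered and whose edges can be partitioned into three non-crossing sets [6]; see also [3]. Two edges cross if their four ends alternate in the order.

The use of pairs of jobs to carry a binary choice through time is suggested by Elffers and de Weerdt [5].

**Theorem 5.2.** *For infinitely many q there are data (p,r,T), with n ≤ T = q, for which every (1+1/q)-formulation has size $2^{\Omega(q/\log^2q)}$.*

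**Proof.** Take a graph G from (A), and subdivide and order it as in (B). Attach to each original node v a leaf v′, placed immediately after v. As degrees are bounded, the edges can be partitioned into a bounded number of non-crossing matchings $M_1,M_2,\dots$.

Let $a_e=\Delta$ for the edges vv′ and $a_e=1$ for the other edges. Let $b_v=1$ for the subdivision nodes and $b_v=\Delta$ for the other nodes. Call an orientation *admissible* if at every node v the values $a_e$ of the entering edges sum to at most $b_v$.

The sets {v: vv′ points to v} arising from admissible orientations are exactly the stable sets of G. Indeed, the path replacing an edge of G has more edges than inner nodes, so one of its edges enters an end node. The leaf edge at that node must then point to the leaf. Conversely, given a stable set, direct each path towards an end outside the set.

We now construct the jobs. Put $\lambda_i=(\Delta+1)2^i$, and let $I_v$ be the set of indices i such that $M_i$ covers v. Give each node v a time interval, its *bin*, of length $b_v+\sum_{i\in I_v}\lambda_i$. Lay out the bins in order from time 0, separated by unit periods. Each job will have a target start time $d_j$.

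- Each separating period has a unit job, with $r_j=d_j$ equal to the beginning of that period.
- Each edge $e\in M_i$ has two jobs, of lengths $\lambda_i$ and $\lambda_i+a_e$. They are released at the beginning of the bin of the earlier end of e, and $d_j+p_j$ is the end of the bin of the later end.

Choose a horizon T = O(ν log ν) beyond the last bin, and put q = T. Call a schedule *punctual* if $t_j\le d_j$ for all j.

In a punctual schedule every edge job lies within a bin. The terms $\lambda_i$ of the jobs in bin v sum to at most $\sum_{i\in I_v}\lambda_i$, because they are multiples of Δ+1 and $b_v\le\Delta$. Summing over v shows that equality holds in every bin.

A number with $|I_v|$ ones in its binary expansion is not a sum of fewer than $|I_v|$ powers of two, and is a sum of exactly that many in only one way. There are $\sum_v|I_v|$ edge jobs in all. Hence bin v holds exactly one job from $M_i$ for each $i\in I_v$, and no others.

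It follows by induction on the distance between the ends of $e\in M_i$ that its two jobs lie in the bins of those ends. Indeed, the nodes between them that $M_i$ covers are matched by shorter edges of $M_i$, whose jobs take their places. Directing each edge towards its longer job gives an admissible orientation. Conversely, every admissible orientation gives a punctual integral schedule.

Let j(v) be the longer job of vv′. It starts exactly at $d_{j(v)}$ if it lies in bin v′, and earlier if it lies in bin v.

Let Q be an α-formulation with α = 1+1/T. Let Π be the set of vectors ξ, indexed by the nodes of G, for which some $X\in Q$ satisfies

$$
X_{ju}=1\quad(j\in N,\ u\ge d_j),\qquad 0\le\xi_v\le X_{j(v),\,d_{j(v)}-1}\quad(v\in V(G)).
$$

This description adds only 2ν inequalities to that of Q. By Definition 2.1(a), Π contains the stable set polytope of G.

For the reverse inclusion, take ξ ∈ Π with its vector X. Take node weights c ≥ 0, and let $c^*$ be the maximum weight of a stable set. Put $c_{j(v)}=c_v$, and $c_j=0$ for the other jobs. For μ > 1 let

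$$
f(u)=\mu^{2u},\qquad w_j=(c_j+1/\mu)\,\mu^{-2d_j}.
$$

As μ → ∞, we have $C_f(X)\le\sum_vc_v(1-\xi_v)+o(1)$.

In an integral schedule $t_j<T$, so $\lceil t_j/\alpha\rceil=t_j$. The cost $\sum_jw_jf(t_j)$ is at least μ if the schedule is not punctual, and at least $\sum_vc_v-c^*$ if it is. Letting μ → ∞ in Proposition 2.2 gives $\sum_vc_v\xi_v\le c^*$.

The stable set polytope is down-closed in the nonnegative orthant, so it equals Π. By (A), Q has size at least $2^{\Omega(\nu/\log\nu)}-2\nu$. The result follows from ν ≤ q = O(ν log ν). □

## 6. Concluding remarks

The window constraints can be combined with any of the relaxations of [4] by adding $t_j\ge\sum_u(1-X_{ju})$. The combined bound is at least the old bound on every instance, and it retains the guarantee of Theorem 4.2. The constants are large, and we make no claim about computational performance.

Two questions remain. One is whether the logarithm separating Theorems 4.2 and 5.1 can be removed. The other arises because the proof of Theorem 5.2, unlike that of Theorem 5.1, uses nonlinear cost functions. It does not exclude a linear program of size subexponential in q that has ratio 1+1/q for the weighted sum of start times alone.
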